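# OPTIMAL FLOWS IN TREES WITHOUT SORTING

Claude

*Autonomous unpublished manuscript*

We show that the optimal cost flow problem in a tree with $n$ edges and arbitrary real costs and capacities can be solved deterministically with $O(n\log^* n)$ arithmetic operations and comparisons. The best earlier bound known to us is the $O(n\log n)$ bound of the greedy algorithm. The new bound holds for all networks of fixed treewidth in which the objective, linear or separable concave quadratic, is carried by the edges at one vertex. It also covers resource allocation with such objectives under laminar lower and upper bounds, and isotonic regression and total variation denoising on trees with convex piecewise quadratic losses.

## 1. Introduction

Let $G=(V\cup\{r\},E)$ be a directed graph with a root $r$, with $m$ edges and without isolated vertices. Edges incident with $r$ are called *outer*, and the others *inner*. Each edge has real bounds $a_e\le b_e$ and real coefficients $c_e$ and $q_e\ge 0$. We study the problem

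$$
\begin{aligned}
\max\ &\sum_{e\in E}\bigl(c_ex_e-\tfrac12 q_ex_e^2\bigr),\\
\text{s.t. }&\text{inflow equals outflow at every } v\in V,\\
&a_e\le x_e\le b_e\quad\text{for all } e\in E.
\end{aligned}\tag{1}
$$

The objective is *rooted* if there are numbers $\pi_v$ such that every inner edge $e=(v,w)$ has $q_e=0$ and $c_e=\pi_w-\pi_v$. If the inner edges form a forest, every linear objective is rooted.

The main example is a *tree network*: a tree directed towards a sink $t$, whose leaves are fed from a source $s$. Merging $s$ and $t$ into $r$ gives (1). Bein and Brucker [1] prove that series and parallel composition preserve the validity of the greedy algorithm. They also observe that the feasible path flows of a tree network form a polymatroid. Greedy takes $O(m\log m)$ time on trees (Brucker [5]), and Booth and Tarjan [4] later reached this bound for all series-parallel networks. A method that discovers the greedy order cannot be faster, since on parallel edges it sorts the costs.

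The same bound appears for several relatives of the problem: quadratic allocation under tree constraints [14], isotonic regression on trees [18, 19] and total variation denoising on trees [16]. More is known for paths. Allocation of $n$ variables under $p$ nested lower and upper bounds takes $O(n\log p)$ time for linear and quadratic objectives [21]. Kolmogorov, Pock and Rolínek [16] obtain $O(n\log\log n)$ for denoising on a path with convex piecewise linear losses. Linear time is known for denoising on a path with squared loss [15], and is reported in [1] for nested upper bounds with a linear objective. For bounded treewidth, arbitrary linear costs can be handled in time $m\log^{O(1)}m$ if the data are polynomially bounded integers [6].

We prove that (1) can be solved in $O(m\log^* m)$ time if the objective is rooted and the treewidth is fixed (Theorem 2). All algorithms are deterministic, and arithmetic operations and comparisons take unit time. We write $\log x$ for $\max\{1,\log_2x\}$ and $\log^{(i)}$ for its $i$-th iterate. Then $\log^*x$ is the least $i\ge1$ with $\log^{(i)}x=1$.

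The algorithm computes dual prices. As in Fujishige [11] and Hochbaum [13], it separates the vertices priced above a threshold from the others and continues on both sides. As in [16], which is the closest earlier work, it does this first for a sparse set of vertices that cut the network into small clusters. The difficulty is that a cluster meets logarithmically many thresholds, and evaluating it at all of them can amount to sorting its costs.

The new ingredient is that the exact separation can be found although the clusters are evaluated at *different* thresholds. Each cluster chooses its threshold for the purposes of its own binary search. The resulting minimum cut either is the required separation or answers the pending question of some cluster (Lemmas 4 and 5).

This is carried out in the next section for sums of small submodular functions. Flows and the other applications follow in Section 3.

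## 2. Constructions that avoid sorting

A *table* on a finite set $D$ is a real function $\varphi(S,\lambda)$ of $S\subseteq D$ and $\lambda\in\mathbb R$ with two properties. First, each $\varphi(S,\cdot)$ is right-continuous and consists of finitely many affine pieces. The ends of these pieces are the *breakpoints* of $\varphi$. Second,

$$
\varphi(A,\lambda)+\varphi(A',\mu)\ \ge\ \varphi(A\cap A',\lambda)+\varphi(A\cup A',\mu)\qquad\text{for }\mu\le\lambda. \tag{2}
$$

Equivalently, for $P\subseteq Q$, $Y\cap Q=\emptyset$ and $\mu\le\lambda$,

$$
\varphi(Q\cup Y,\mu)-\varphi(Q,\mu)\ \le\ \varphi(P\cup Y,\lambda)-\varphi(P,\lambda). \tag{3}
$$

Thus $\varphi$ is submodular in $S$, and its increments are nondecreasing in $\lambda$. If $S\not\subseteq D$, we read $\varphi(S,\lambda)$ as $\varphi(S\cap D,\lambda)$.

An element $v$ can be removed from a table in two ways. To *eliminate* $v$ is to take the minimum over the two choices $v\in S$ and $v\notin S$. To *fix* $v$ at $z$ is to put $v$ into $S$ exactly when $\lambda<z$. The following facts are standard (see Topkis [20]).

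**Lemma 1.** *Sums, elimination and fixing produce tables. For a table $\varphi$, each $\varphi(\cdot,\lambda)$ has a smallest minimizer $S(\lambda)$, and there are prices $z_v\in[-\infty,\infty]$ with*

$$S(\lambda)=\{v: z_v>\lambda\}.$$

*Eliminating an element, or fixing it at its price, does not change the other prices.*

**Proof.** Inequality (2) is clearly inherited by sums. For elimination, apply it to the extensions of $A$ and $A'$ that attain the two minima on the left. For fixing, apply it to the prescribed extensions and note that $\lambda<z$ implies $\mu<z$.

If $A$ is a minimizer at $\lambda$ and $A'$ is one at $\mu\le\lambda$, then (2) shows that $A\cap A'$ is a minimizer at $\lambda$. Hence $S(\lambda)$ exists and $S(\lambda)\subseteq S(\mu)$. If $\lambda$ is only slightly larger than $\mu$, right-continuity makes $S(\lambda)$ a minimizer at $\mu$, so that $S(\lambda)=S(\mu)$. This gives the prices. After either removal of $v$, the smallest minimizer is $S(\lambda)\setminus\{v\}$. □

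An *instance of width $k$* on a vertex set $V$ is a tree with $N$ nodes and maximum degree at most three, in which each node $x$ carries a table $\varphi_x$ on a set $D_x\subseteq V$. We require that

(a) the nodes $x$ with $v\in D_x$ form a nonempty subtree, for each $v\in V$;

(b) $|D_x|$ plus the number of breakpoints of $\varphi_x$ is at most $k$.

The task is to find the prices of $\sum_x\varphi_x$. Fixing a vertex preserves (b). From now on $k$ is constant, and all implied constants may depend on it.

Let $C$ be a subtree with $|C|$ nodes and let $K$ be a set of at most $3k$ vertices. Let $\psi_C$ be the table on $K$ obtained by adding the tables of $C$ and eliminating all other vertices.

A *search* in $C$ for an unknown $z\in[-\infty,\infty]$ maintains bounds $l<u$, initially $-\infty$ and $\infty$. Until it is finished, it poses a *question* $\theta\in(l,u)$, meaning "is $z>\theta$?", and waits. The answer yes sets $l:=\theta$, and the answer no sets $u:=\theta$. The next lemma is prune-and-search in the manner of Megiddo [17], Frederickson [9], and Fernández-Baca and Slutzki [7].

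**Lemma 2.** *There is a search, with a current size $\sigma$, that has the following properties.*

*(a) It can compute $\psi_C(\cdot,\lambda)$ for any real $\lambda\in[l,u)$ in $O(\sigma)$ time, and it supplies $\psi_C(\cdot,\theta)$ with each question $\theta$.*

*(b) It poses $O(\log|C|)$ questions. Its total running time and the sum of its sizes at these questions are $O(|C|)$.*

*(c) When it is finished, $\sigma=O(1)$, and $\psi_C$ is affine in $\lambda$ on $[l,u)$ and explicitly known there.*

**Proof.** We keep a contracted copy of $C$ of maximum degree at most three. A contracted node carries the sum of the tables it represents. In this sum all vertices are eliminated except those of $K$ and those shared with other nodes. At most $6k$ vertices remain, because at most $k$ are shared across any edge. Tables are stored on $[l,u)$ only.

Call a node *flat* if its table has no breakpoint in $(l,u)$. Only flat nodes will be merged. Each entry of a merged table is then a minimum of boundedly many affine functions. So there is a constant $\gamma$ such that no node ever has more than $\gamma$ breakpoints.

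Let $\nu$ be the current number of nodes, and $\rho$ the number of their breakpoints in $(l,u)$, counted with multiplicity. Put $\sigma=2\gamma\nu+\rho$, so that $\sigma\le3\gamma\nu$. Elimination from the leaves inwards proves (a). The search is finished if $\nu=1$ and $\rho=0$. Otherwise there are two cases.

*Case 1: $\rho\ge\nu/24$.* Pose the median breakpoint, found in linear time [2]. Either answer reduces $\rho$ by at least $\rho/2\ge\nu/48$.

*Case 2: $\rho<\nu/24$.* Then $\nu\ge2$. At least half of the nodes have degree at most two, so at least $\nu/4$ edges have such an end. At least $\nu/8$ of these edges have two flat ends. Among those, choose greedily a matching of at least $\nu/40$ edges and contract it. Degrees remain at most three, and each contraction reduces $\sigma$ by at least $\gamma$.

In both cases the step takes $O(\sigma)$ time and reduces $\sigma$ by a constant fraction. This proves (b) and (c). □

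**Lemma 3.** *One price can be found in $O(N)$ time, and all prices in $O(N\log N)$ time.*

**Proof.** Search for $z_v$ in the whole tree, with $K=\{v\}$. We can answer each question at once, since $z_v>\theta$ if and only if $\psi_C(\{v\},\theta)-\psi_C(\emptyset,\theta)<0$. At the end this difference is affine on $[l,u)$, which determines $z_v$.

To find all prices, choose a node $x$ whose removal leaves components with at most $N/2$ nodes. Find the prices of $D_x$ and fix these vertices. The components are now independent instances, and we treat them recursively. □

The same proof works if the tables are given only on an interval $[\alpha,\beta)$ and the prices are known to lie in $[\alpha,\beta]$.

We now show that linear time suffices for many prices at once. Let $N$ be large and put $B=\lceil\log^3N\rceil$. We partition the tree into $M=O(N/B)$ subtrees, called *clusters*, each with at most $B$ nodes and at most three outgoing edges (compare [8]).

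To do this, root the tree at a leaf. Working upwards, mark a node whenever it forms, with the unmarked components directly below it, a set of at least $B$ nodes. Then also mark all lowest common ancestors of marked nodes. There are at most $2N/B$ marks, and each unmarked component has at most two marked neighbours. The clusters are these components and the single marked nodes. They are found in $O(N)$ time.

A *terminal* is a vertex that occurs in more than one cluster. Let $W$ be the set of terminals and $K_C$ the set of terminals of $C$, so that $|K_C|\le3k$. We say that $C$ *meets* a set if $K_C$ does. Let $\psi_C$ be the table of $C$ on $K_C$. By Lemma 1, the prices of the terminals are those of

$$\Psi=\sum_C\psi_C .$$

Suppose that for some $\lambda$ we know disjoint sets $H,U\subseteq W$ with

$$H\subseteq\{v\in W:z_v>\lambda\}\subseteq H\cup U. \tag{4}$$

Assign an *arbitrary* real number $\theta_C$ to every cluster that meets $U$. Let $R$ be the smallest minimizer of the submodular function

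$$\Gamma(S)=\sum_{C\text{ meets }U}\psi_C(H\cup S,\theta_C),\qquad S\subseteq U. \tag{5}$$

Although $\Gamma$ mixes different thresholds, $R$ gives correct information about the prices.

**Lemma 4.** *(a) If $\mu\le\lambda$, and $\mu\le\theta_C$ for all $C$ that meet $R$, then $z_v>\mu$ for all $v\in R$.*

*(b) If $\mu\ge\lambda$, and $\mu\ge\theta_C$ for all $C$ that meet $U\setminus R$, then $z_v\le\mu$ for all $v\in U\setminus R$.*

**Proof.** Let $A=\{v\in W:z_v>\mu\}$. This is the smallest minimizer of $\Psi(\cdot,\mu)$.

(a) Suppose that $Y=R\setminus A$ is nonempty. By (4) we have $H\cup(R\setminus Y)\subseteq A$. Adding $Y$ affects only clusters that meet $R$, and these have $\theta_C\ge\mu$. Applying (3) to each of them gives

$$\Psi(A\cup Y,\mu)-\Psi(A,\mu)\le\Gamma(R)-\Gamma(R\setminus Y)<0 .$$

The last inequality holds because $R$ is the smallest minimizer of $\Gamma$. Hence $A$ is not a minimizer, a contradiction.

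(b) Suppose that $Y=A\cap(U\setminus R)$ is nonempty. By (4) we have $A\setminus Y\subseteq H\cup R$. The clusters that meet $Y$ have $\theta_C\le\mu$, so (3) gives

$$\Psi(A,\mu)-\Psi(A\setminus Y,\mu)\ge\Gamma(R\cup Y)-\Gamma(R)\ge0 .$$

Hence $A\setminus Y$ is a smaller minimizer, again a contradiction. □

**Example.** Two bundles of parallel edges feed one edge of capacity $b$. In bundle $j$, let $s_j$ be the total capacity of the edges with $c_e>\theta_j$, where $\theta_1<\theta_2$. If $s_1+s_2>b$, the price of the common vertex exceeds $\theta_1$. Otherwise it is at most $\theta_2$. So one bundle gets its answer, and neither is evaluated at the threshold of the other. This special case is the familiar discarding step of selection in sorted lists [10].

For each cluster $C$ and each $v\in K_C$ we start a search $(C,v)$ in $C$ for $z_v$. These $O(M)$ searches are never restarted and receive only true answers. By Lemma 2 they take $O(N)$ time altogether.

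We also keep $W$ partitioned into *groups* with disjoint intervals. The group with interval $(\alpha,\beta]$ consists of the terminals with $\alpha<z_v\le\beta$. If $\alpha=-\infty$, the price $-\infty$ is included. Initially there is one group. Let $M_X$ be the number of searches $(C,v)$ with $v$ in the group $X$. Between splits of groups we maintain the invariant

$$\text{the pending question of }(C,v)\text{ is interior to the interval of the group of }v. \tag{6}$$

We next describe how to split a group $X$ at a value $\lambda\in(\alpha,\beta)$. A terminal is *high* if it lies in a higher group, or if it lies in $X$ and one of its searches has $l\ge\lambda$. It is *low* if it lies in a lower group, or if it lies in $X$ and one of its searches has $u\le\lambda$. Let $H$ be the set of high terminals, and $U$ the set of terminals that are neither high nor low. Then (4) holds, and every search for a terminal in $U$ has $l<\lambda<u$.

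For a cluster $C$ that meets $U$, consider the searches $(C,v)$ with $v\in U$ and choose $\theta_C$ as follows.

(i) If all are unfinished and all their questions are below $\lambda$, take the largest question.

(ii) If all are unfinished and all their questions are above $\lambda$, take the smallest question.

(iii) Otherwise take $\theta_C=\lambda$, and compute $\psi_C(\cdot,\lambda)$ with the search of least size among them.

Under (i) and (ii), the values $\psi_C(\cdot,\theta_C)$ are already available.

**Algorithm 1** (split $X$ at $\lambda$)

1. Choose the $\theta_C$ by (i)–(iii), and let $R$ be the smallest minimizer of (5);
2. **While** some $C$ with $\theta_C<\lambda$ meets $R$, or some $C$ with $\theta_C>\lambda$ meets $U\setminus R$, **do Begin**
3. &emsp;**If** there is a cluster of the first kind **then** take one with least $\theta_C$, take $v\in K_C\cap R$, and answer yes to $(C,v)$
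4. &emsp;**Else** take one of the second kind with greatest $\theta_C$, take $v\in K_C\cap(U\setminus R)$, and answer no to $(C,v)$;
5. &emsp;Update $\theta_C$ by (i)–(iii), and update $R$ **End**;
6. Replace $X$ by the group $X\cap(H\cup R)$ with interval $(\lambda,\beta]$ and the group $X\setminus(H\cup R)$ with interval $(\alpha,\lambda]$;
7. **While** a pending question violates (6) **do** answer it from the interval of its group

**Lemma 5.** *Algorithm 1 gives only true answers and splits $X$ correctly. A call that gives $t$ answers takes $O((M_X+t)\log M)$ time, apart from work that totals $O(N)$ over all calls.*

**Proof.** In step 3, Lemma 4(a) applies with $\mu=\theta_C$, so $z_v>\theta_C$. By (i), the question of $(C,v)$ is at most $\theta_C$, and the answer is true. Step 4 is justified in the same way by Lemma 4(b) and (ii). Both answers preserve $l<\lambda<u$, so $H$ and $U$ do not change during the loop.

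Every iteration advances a search, and hence the loop ends. At that moment both parts of Lemma 4 apply with $\mu=\lambda$. This proves that step 6 is correct, and therefore step 7 is correct too.

*Evaluations under (iii).* A cluster with $\theta_C=\lambda$ is not selected in steps 3 and 4. It is therefore evaluated at most once per call, and its searches then stay unchanged until step 7. If one of the searches considered in (iii) is finished, the evaluation takes constant time.

Otherwise there are $v,w\in K_C\cap U$, possibly equal, such that the question of $(C,v)$ is at most $\lambda$ and that of $(C,w)$ is at least $\lambda$.

*Case 1: $z_v>\lambda$ or $z_w\le\lambda$.* One of these two questions is answered in step 7. Its search is at least as large as the one used for the evaluation, so we charge the evaluation to this question. No question is charged twice. By Lemma 2(b) the charges total $O(N)$.

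*Case 2: $z_v\le\lambda<z_w$.* The call increases the number of groups that meet $K_C$. This happens fewer than $3k$ times for each $C$ and costs $O(|C|)$ each time. The total is again $O(N)$.

*Maintaining $R$.* At most $M_X$ clusters meet $X$, and they form a forest. Join its components into one tree of maximum degree at most three. No terminal of $X$ is shared across the added edges.

Decompose this tree recursively into pieces with at most three outgoing edges. From a piece with at most two outgoing edges, remove a cluster that leaves components of at most half the size. From a piece with three, remove the cluster at which the paths between their ends meet. In the latter case every component has at most two outgoing edges. The hierarchy therefore has depth $O(\log M)$, and it is built in $O(M_X\log M)$ time.

A piece shares at most $3k$ terminals of $U$ with the outside. For each choice of a subset of these, we minimize the part of (5) belonging to the piece over its other terminals in $U$. Ties are broken in favour of fewer chosen terminals. We store the value and the number of terminals chosen. We also store the two pairs $(C,v)$, if they exist, that steps 3 and 4 would select within the piece under this choice.

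The record of a piece is computed in constant time from the removed cluster and the records of at most three smaller pieces. The top record describes $R$ and supplies the next pair. A change of one $\theta_C$ affects $O(\log M)$ records. At the end, $R$ is read off in $O(M_X)$ time. □

**Lemma 6.** *The prices of all terminals can be found in $O(N)$ time.*

**Proof.** Suppose that each search carries at most two real labels. By a *phase* we mean the following. As long as some group has labels of its searches in the interior of its interval, split it at their median.

Each of the two new groups retains at most half of these labels in its interior. A phase thus has $O(\log M)$ levels of splits, and on each level the numbers $M_X$ sum to $O(M)$.

**Algorithm 2**

1. Form the clusters and start all searches;
2. **While** some search is unfinished **do** label each unfinished search with its present question, and perform a phase;
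3. Label each search with its finite bounds $l,u$, and perform a phase;
4. Find the prices in each group by Lemma 3

After a phase in step 2, no label is interior to the interval of its group. By (6), every question that was pending at the start of the phase has been answered. So there are $O(\log B)$ phases, and $O(M\log B)$ answers in all. By Lemmas 2 and 5, steps 1–3 take time

$$O(N)+O(M\log^2M\,\log B)=O(N).$$

After step 3, consider a group $X$ with interval $(\alpha,\beta]$ and a search $(C,v)$ with $v\in X$. Both the group and the search bracket $z_v$, and neither $l$ nor $u$ lies in $(\alpha,\beta)$. Hence $l\le\alpha$ and $\beta\le u$.

It follows that all clusters meeting $X$ have explicitly known affine tables on $[\alpha,\beta)$. On this interval each terminal outside $X$ is known to be always in $S(\lambda)$ or never in it. Fixing these terminals leaves an instance on $X$ of width $3k$ with at most $M_X$ nodes. Step 4 therefore takes $O(M\log M)=O(N)$ time. □

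Repeated application of Lemma 6 gives

**Theorem 1.** *For every integer $i\ge1$, all prices of an instance of fixed width can be found in time*

$$O\bigl(iN+|V|\log^{(i)}N\bigr).$$

*In particular, they can be found in $O(N\log^*N)$ time.*

**Proof.** Find the prices of the terminals and fix the terminals at these prices. By Lemma 1, the clusters become independent instances of width $k$. In each subsequent round, do the same in every instance whose size exceeds a suitable constant. Each round costs $O(N)$.

Choose a sufficiently large constant $c$ with $(\log c+3)^3+1\le c$. By induction, after $j$ rounds every instance has at most $c(\log^{(j)}N)^3$ nodes. After $i+1$ rounds this is $O(\log^{(i)}N)$. Now find each remaining price separately by Lemma 3.

For the last assertion take $i=\log^*N$ and use $|V|\le kN$. □

## 3. Flows and polymatroidal aspects

**Theorem 2.** *Suppose that the objective of (1) is rooted and that the inner edges form a graph whose treewidth is bounded by a constant. Then an optimal flow can be found, or infeasibility detected, in $O(m\log^*m)$ time. More precisely, $O(im+|V|\log^{(i)}m)$ time suffices for every $i\ge1$. If the inner edges form a forest, the objective is linear and the bounds are integers, then the flow found is integral.*

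**Proof.** Loops are optimized separately. Find $\pi$ along a spanning forest of the inner edges, put $\pi_r=0$, and subtract $\pi_w-\pi_v$ from the cost of each edge $(v,w)$. This does not change the value of any feasible flow, and the inner costs become zero. By negating variables we may assume that all outer edges leave $r$.

For an outer edge $e=(r,v)$ let

$$h_e(\lambda)=\max\{(c_e-\lambda)x-\tfrac12q_ex^2 : a_e\le x\le b_e\},$$

and let $\xi_e(\lambda)$ be the smallest maximizer. The function $\xi_e$ is nonincreasing, right-continuous and piecewise affine with at most two breakpoints. The right derivative of $h_e$ is $-\xi_e$.

Give this edge the table $-\xi_e(\lambda)[v\in S]$, where brackets denote an indicator. Give an inner edge $e=(v,w)$ the table

$$b_e[v\in S,\ w\notin S]-a_e[w\in S,\ v\notin S],$$

which is submodular because $a_e\le b_e$. Let $F$ be the sum of all these tables.

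A tree decomposition of bounded width is found in linear time [3]. By copying bags we make its degree at most three and give each edge a node of its own. The other nodes carry zero tables. This is an instance of fixed width with $O(m)$ nodes, so Theorem 1 yields the prices $z$ of $F$ within the stated time.

The Lagrangian dual of (1) is the minimization of

$$L(y)=\sum_{e=(r,v)}h_e(y_v)+\sum_{e=(v,w)\text{ inner}}\ \max_{a_e\le x\le b_e}(y_v-y_w)x .$$

For $y\in[-\Lambda,\Lambda]^V$, integrating edge by edge gives

$$L(y)=L(-\Lambda,\dots,-\Lambda)+\int_{-\Lambda}^{\Lambda}F(\{v:y_v>\lambda\},\lambda)\,d\lambda . \tag{7}$$

The vector $z$, truncated to $[-\Lambda,\Lambda]$, minimizes the integrand for every $\lambda\in(-\Lambda,\Lambda)$. If (1) is feasible, optimal multipliers exist because its constraints are linear. The truncated vector is then dual optimal for all large $\Lambda$.

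Consequently a feasible flow is optimal if and only if the following two conditions hold.

- On an inner edge $e=(v,w)$, we have $x_e=b_e$ if $z_v>z_w$, and $x_e=a_e$ if $z_v<z_w$.
- On an outer edge $e=(r,v)$, the value $x_e$ attains $h_e(z_v)$. For $z_v=\infty$ this means $x_e=a_e$, and for $z_v=-\infty$ it means $x_e=b_e$.

These conditions merely narrow the bounds. It remains to find a flow within the new bounds, and one exists exactly when (1) is feasible. The usual reduction to maximum flow adds two vertices and so keeps the treewidth bounded. A maximum flow in a network of bounded treewidth can be computed in linear time [12].

For a forest this last step is elementary. Working upwards, compute the interval of net amounts that each subtree can send to its parent. Then distribute the amounts downwards. With a linear objective, each new bound is one of $a_e,b_e$, so integer bounds give an integer flow. □

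**Corollary 1.** *In a tree network with $m$ edges, an optimal cost flow can be found in $O(m\log^*m)$ time, with or without a prescribed flow value. Without a prescribed value, the same holds for every acyclic network with linear costs that becomes a forest when its source and sink are deleted.*

**Proof.** Merge source and sink and apply Theorem 2. In a tree network, a prescribed value is imposed by first appending an edge with equal bounds at the sink. □

In a tree network the path variables are the flows on the source edges. Corollary 1 therefore solves the path formulation of [1] as well. The second class in the corollary includes the Wheatstone bridge, on which greedy can fail.

**Corollary 2.** *Let $n$ real variables have lower and upper bounds. Let their sums over the $p$ sets of a laminar family, given by its forest, also have lower and upper bounds. A linear or separable concave quadratic function can be maximized under these constraints in $O(n\log^*n)$ time. The time is $O(n)$ if $p\le n/\log^{(i)}n$ for a fixed $i$.*

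**Proof.** Take one vertex for each set. Each variable is an edge from $r$ to the smallest set containing it, or a loop if there is none. Each set sends an edge with its bounds to its parent, or to $r$ if it is maximal. Since $p\le2n$, Theorem 2 gives both assertions. □

The prices solve optimization problems of their own.

**Corollary 3.** *Let $(V,E)$ be a directed graph of fixed treewidth, with weights $d_{vw}\in[0,\infty]$. Let the functions $f_v:\mathbb R\to\mathbb R$ be convex and piecewise quadratic, tending to $\infty$ in both directions, and each given by its pieces in order. If there are $n$ edges and pieces in all, then*

$$\sum_{v\in V}f_v(y_v)+\sum_{(v,w)\in E}d_{vw}\max\{0,y_v-y_w\}$$

*can be minimized in $O(n\log^*n)$ time. An infinite weight stands for the constraint $y_v\le y_w$.*

**Proof.** Let $g_v$ be the right derivative of $f_v$. In linear time find $\alpha<\beta$ with $g_v(\alpha)<0<g_v(\beta)$ for all $v$. Replace the infinite weights by a number exceeding $\sum_v(g_v(\beta)-g_v(\alpha))$, and put

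$$F(S,\lambda)=\sum_{v\in S}g_v(\lambda)+\sum_{(v,w)\in E}d_{vw}[v\in S,\ w\notin S].$$

Each $g_v$ is a sum of nondecreasing functions with at most two breakpoints: a constant, a ramp for each piece and a step for each jump. So $F$ is given by an instance of fixed width with $O(n)$ nodes.

We have $S(\alpha)=V$ and $S(\beta)=\emptyset$, so the prices are finite. As in (7), they minimize the modified objective. For $\lambda\in[\alpha,\beta]$, a set left by an edge of originally infinite weight has positive value, and hence is not a minimizer. The prices therefore satisfy all the constraints. □

Finite symmetric weights give total variation denoising. Infinite weights give isotonic regression, for instance with weighted absolute, quantile, squared or Huber losses.

## 4. Concluding remarks

Bein and Brucker [1] stress that the validity of greedy depends on the objective as well as on the feasible set. The objective is equally decisive here. When it is rooted, the dual splits by (7) into one cut problem for each threshold, and Lemma 4 rests on the monotone relation between these problems. General series-parallel networks with arbitrary costs are not covered, and we do not improve the bound of [4] for them.

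We also do not know whether tree networks can always be solved in linear time. The factor $\log^*N$ arises only because each application of Lemma 6 starts its searches afresh. By Theorem 2 it disappears as soon as $|V|\le m/\log^{(i)}m$ for some fixed $i$.
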